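# Group Fairness with Resampled Constraints: A Sharp Finite-Sample Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only $n$ records carry a sensitive attribute, an estimated fairness constraint can admit unfair models. The Bootstrap-S algorithm of Shah et al. (2023) responds by imposing the constraint on $S$ resamples of size $k$. We determine when this guarantees fairness and what it costs, for arbitrary distributions, arbitrary finite model classes, and smooth measures of independence or separation. The answer depends on one effective dimension $D$. With $S\ll D$, the resamples leave the worst-case fairness violation essentially unchanged. With $S\gg D$, strict fairness has a sharp threshold at $k=2n\log(S/D)/D$. At this threshold, the algorithm's safety margin is $\sqrt{\log S/\log(S/D)}$ times the smallest margin that any method can achieve from the same records. The results hold for $n$ nearly linear in $D$ whenever the logarithm of the class size is comparable to $D$.

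## 1 Introduction

Fair learning is commonly posed as minimizing a prediction loss while a fairness loss $\Phi$ stays below a target $\epsilon$. Sensitive attributes are often available for only a few records, so $\Phi$ must be estimated. The optimizer can then select a predictor whose fairness loss happens to be underestimated.

Shah et al. (2023) proposed a simple remedy. Let $P_n$ be the empirical distribution of the $n$ labeled records. Draw $S$ resamples of size $k$ with replacement, with empirical distributions $P^*_1,\dots,P^*_S$. Their algorithm, Bootstrap-S, solves
$$
\min_f\ \text{Prediction Loss}(f)\quad\text{s.t.}\quad \widehat\Phi(f):=\max\{\Phi_{P_n}(f),\Phi_{P_1^*}(f),\dots,\Phi_{P_S^*}(f)\}\le\epsilon. \tag{1}
$$
They motivate (1) by a robust program for Gaussian data and evaluate it empirically. They leave open how to guarantee fairness for other distributions and fairness notions, and how $k$ and $S$ trade fairness against accuracy and computation.

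Two effects make these questions delicate. All resamples inherit the error of the original sample. In addition, a rich class can overfit the resamples, just as it overfits the original constraint.

### 1.1 Contributions

1. We determine the worst-case error of $\widehat\Phi$ over the class (Theorem 1). In units of standard errors, it is approximately
$$\sqrt{(2n/k)\log_+(S/D)}-\sqrt D .$$
The upper and lower bounds hold for each class and distribution separately, at finite sample size, without convexity or Gaussianity.
2. We show that every method that certifies fairness from the labeled records needs a margin of $(1-o(1))\sqrt D$ standard errors (Theorem 2).
3. We obtain the three-way trade-off with its leading constant (Corollary 1). For example, $S=D^\gamma$ constraints, with $\gamma>1$, give strict fairness at $\sqrt{\gamma/(\gamma-1)}$ times the optimal margin. The ordinary bootstrap, $k=n$, needs $e^{(1+o(1))D/2}$ constraints.

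## 2 Related Work

**Fairness guarantees.** Agarwal et al. (2018) bound fairness violations by uniform convergence. Wang et al. (2020) and Mozannar et al. (2020) treat noisy and privatized attributes. Cherian and Candès (2023) use the bootstrap to calibrate simultaneous fairness audits, and Chernozhukov et al. (2013) justify such calibration in high dimensions. In these two works, resampling estimates a critical value. In (1), the resamples are themselves constraints, and the predictor is chosen after they are drawn.

**Random constraints.** Scenario optimization bounds the probability that a solution violates a fresh random constraint (Calafiore and Campi, 2005; Lauer, 2023). Applied to (1), it controls a fresh resample rather than the population constraint.

The quantity $\sqrt{\log(S/D)}$ is known as the order of the inradius of a random polytope with $S$ vertices in $\mathbb R^D$ (Gluskin, 1989; Litvak et al., 2005). Baldi and Vershynin (2021) obtain the constant $\sqrt2$ for Gaussian vertices. These results concern the class of all linear functionals. Our proof that many constraints suffice follows the net argument of Mendelson (2020).

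Our proof that fewer constraints fail borrows two ideas. One is to repair violated constraints in rounds, as Kim and Roche (1998) do for the binary perceptron. The other is the pigeonhole step of Spencer (1985). Both use the coordinates of the cube. A general class has no coordinates, so we divide the resampled records into rounds and track Gaussian width.

The closest work is Shah et al. (2023). Their strict guarantee concerns a Gaussian robust program. We know of no earlier guarantee for (1) itself.

## 3 Problem Formulation

The labeled records $Z_1,\dots,Z_n$ are i.i.d. from a distribution $P$ on a standard Borel space. Each contains features, a target and an observed sensitive attribute. We write $Qh=\int h\,dQ$. The fairness loss of a predictor $f$ under a distribution $Q$ is $\Phi_Q(f)$.

Let $\mathcal F$ be a finite class and let $d=\log|\mathcal F|$. For a model stored in finite precision, $d$ is at most the number of bits.

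### 3.1 Fairness measures

**Assumption 1 (Smoothness).** There is $B\ge1$ such that each $f\in\mathcal F$ has

- a scale $\sigma_f>0$,
- a function $\psi_f$ with $P\psi_f=0$, $P\psi_f^2=1$ and $|\psi_f|\le B$,
- a map $g_f$ into the unit ball of a separable Hilbert space,

for which
$$
\Big|\frac{\Phi_Q(f)-\Phi_P(f)}{\sigma_f}-Q\psi_f\Big|\le B\|(Q-P)g_f\|^2\quad\text{whenever }\|(Q-P)g_f\|\le 1/B .
$$

Thus $\psi_f$ is the standardized influence function, and $\sigma_f/\sqrt n$ is the standard error.

By Taylor's theorem, the assumption holds if $\Phi_Q(f)=H(Qg_f)$, the first two derivatives of $H$ are bounded near $Pg_f$, and $\sigma_f$ is bounded below. Taking $Qg_f$ to be the joint table of prediction, attribute and target covers parity gaps and the $\chi^2$ measures of independence and separation, provided the marginal probabilities are bounded below. Kernel features cover the fixed-bandwidth versions for continuous variables, provided the smoothed marginals are bounded below.

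Predictors that meet the target cannot cause a violation, so they may be left out of $\mathcal F$ when proving fairness. For noisy attributes, $\Phi$ should be a noise-corrected measure. Otherwise our results concern fairness with respect to the observed attribute.

### 3.2 Effective dimension and margin

**Definition 1 (Effective dimension).** Let $X$ be the centered Gaussian vector with $\mathbb EX(f)X(f')=P\psi_f\psi_{f'}$. For $T\subseteq\mathcal F$, let $w(T)=\mathbb E\max_{f\in T}X(f)$. The effective dimension is $D=w(\mathcal F)^2$.

Always $D\le2d$. As an example, let the feature $x$ be uniform on $m$ cells, and let the attribute $e$ be an independent uniform sign. Take all $\pm1$ classifiers and $\Phi_Q(f)=Q[ef(x)]$. Then $D=2m/\pi$ and $d=m\log2$.

**Definition 2 (Margin).** The margin of $f$ is $\Delta(f)=\sqrt n\,(\widehat\Phi(f)-\Phi_P(f))/\sigma_f$. Bootstrap-S is *strictly fair* on $\mathcal F$ if $\min_f\Delta(f)\ge0$.

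Equivalently, for every $\epsilon$, each $f\in\mathcal F$ that is feasible in (1) has $\Phi_P(f)\le\epsilon$. This protects the output for any loss and any optimizer. Large margins cost accuracy, because they exclude fair predictors.

## 4 Theoretical Results

Our main result locates the smallest margin. Write $\log_+x=\log\max(x,1)$.

**Theorem 1 (Worst-case margin).** For every $\delta\in(0,1)$ and $B\ge1$, there are constants $A,C$ with the following property. Suppose that Assumption 1 holds, $k\le n$, and
$$
D\ge C,\qquad \min\{k,\ n/D\}\ \ge\ C\,(d/D)^4\log^{13}(S+D). \tag{2}
$$
Then, with probability at least $1-\delta$,
$$
\min_{f\in\mathcal F}\Delta(f)\ \ge\ (1-\delta)\sqrt{\frac{2n}{k}\log_+\frac{S}{AD}}-(1+\delta)\sqrt D \tag{3}
$$
and
$$
\min_{f\in\mathcal F}\Delta(f)\ \le\ (1+\delta)\sqrt{\frac{2n}{k}\log_+\frac{AS}{D}}-(1-\delta)\sqrt D. \tag{4}
$$
Inequality (3) remains true if $D$ is replaced, in both (2) and (3), by any number in $[D,2d]$.

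See Appendix B for a proof. The case $S=0$ is the baseline without resampling, whose worst margin is about $-\sqrt D$. By (4), adding up to $D/A$ resamples essentially leaves this unchanged.

The harder direction is (4). It requires one predictor that is nearly the most underestimated on the original sample and also evades all $S$ resamples. A predictor fixed in advance behaves differently, as we show in Appendix C.

**Proposition 1 (Margin of a fixed predictor).** Under the conditions of Theorem 1, suppose also that $S\ge C$. For each fixed $f\in\mathcal F$, with probability at least $1-\delta$,
$$
1-\delta\ \le\ \frac{\Delta(f)}{\sqrt{(2n/k)\log S}}\ \le\ 1+\delta .
$$

To judge this cost, we compare it with every other way of bounding the fairness loss. Define
$$
\operatorname{dist}(Q,Q')=\max_{f,f'\in\mathcal F}\max\big\{\|(Q-Q')g_f\|,\ |(Q-Q')\psi_f|,\ |(Q-Q')\psi_f\psi_{f'}|\big\}.
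$$

**Theorem 2 (Margin of any method).** For every $\delta\in(0,1)$ and $B\ge1$, there are $A,C$ with the following property. Suppose that Assumption 1 holds, $D\ge C$, and $n/D\ge C(d/D)^4$. Let $\mathcal P=\{Q:\operatorname{dist}(Q,P)\le A\sqrt{d/n}\}$. Let $U$ be any possibly randomized map from $n$ records to $\mathbb R^{\mathcal F}$ such that
$$
Q^n\big(U(f)\ge\Phi_Q(f)\text{ for all }f\big)\ge3/4\qquad\text{for all }Q\in\mathcal P.
$$
Then there are $Q\in\mathcal P$ and a fixed $f\in\mathcal F$ with
$$
Q^n\Big(U(f)-\Phi_Q(f)>(1-\delta)\,\sigma_f\sqrt{D/n}\Big)>1/4 .
$$

See Appendix D for a proof. The bound is local. For the measures $H(Qg_f)$ above, moving within $\mathcal P$ changes the influence functions and their covariances by $O(\sqrt{d/n})$. By Lemma 1 below, this changes $D$ only by a factor $1+o(1)$.

## 5 Tuning Bootstrap-S

The next statement follows by substitution in Theorem 1 and Proposition 1.

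**Corollary 1 (Fairness, accuracy and computation).** Consider a sequence of problems with $B$ fixed and $k\le n$, in which (2) holds with $C\to\infty$. The distribution and the class may change along the sequence.

(a) *Too few constraints.* If $S=o(D)$, then $\min_f\Delta(f)=-(1+o_P(1))\sqrt D$.

(b) *Sharp threshold.* Suppose $S/D\to\infty$, fix $\delta\in(0,1)$, and put
$$k^\star=\frac{2n\log(S/D)}{D}.$$
The probability of strict fairness tends to $1$ if $k\le(1-\delta)k^\star$. It tends to $0$ if $k\ge(1+\delta)k^\star$.

(c) *Cost at the threshold.* If $S/D\to\infty$ and $k/k^\star\to1$, each fixed predictor has margin
$$(1+o_P(1))\,\sqrt D\ \sqrt{\frac{\log S}{\log(S/D)}}.$$

**Accuracy.** By Proposition 1, the solution of (1) is, with high probability, at least as accurate as any fixed $f\in\mathcal F$ with
$$\Phi_P(f)+(1+\delta)\sigma_f\sqrt{2\log S/k}\le\epsilon.$$
Here, as in Shah et al., the prediction loss is treated as known. With $S=D^2$ and $k$ just below $k^\star$, the margin is about $\sqrt2$ times the limit in Theorem 2. The factor in (c) tends to $1$ exactly when $S$ is superpolynomial in $D$. No estimate of $\sigma_f$ is needed.

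**Tuning without knowing $D$.** By the last sentence of Theorem 1, the choice $S\gg d$ and $k=\lfloor(1-\delta)n\log(S/d)/d\rfloor\le n$ is strictly fair with high probability once $n\gg d\log^{13}S$.

**The returned predictor.** Suppose $\mathcal F$ is a subclass whose members are more accurate than every fair predictor and exceed the target by $o(\sigma_f\sqrt{D/n})$. In case (a), and above the threshold in (b), one of them is feasible with high probability by (4). The minimizer of (1) is then itself unfair.

## 6 Future Work

We determine the threshold with its leading constant when $S\gg D$, but locate the transition at $S\asymp D$ only up to constants. The exponents in (2) are not optimized. Assumption 1 excludes degenerate influence functions, such as that of $\chi^2$ at exact independence, so targets that vanish with $n$ need a separate analysis. Finally, Theorem 2 concerns methods that use only the labeled records. Unlabeled records may permit smaller margins.

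# Appendix

Fix $B$ and $\delta\le1/10$. It suffices to prove each result with $\delta$ replaced by an absolute multiple of $\delta$. The letters $K,c$ denote positive constants that depend only on $\delta,B$ and may change between lines. The constant $C$ is chosen last, and $o(1)$ means a quantity that tends to zero uniformly as $C\to\infty$. Put
$$w=\sqrt D,\qquad \rho=d/D\ge1/2,\qquad L=\log(S+D),\qquad w(\emptyset)=-\infty.$$

## A Tools

### A.1 Concentration and linearization

If $v_1,\dots,v_m$ are independent vectors in the unit ball of a Hilbert space and $p\in\mathbb R^m$, then
$$
\mathbb P\Big(\big\|\textstyle\sum_jp_j(v_j-\mathbb Ev_j)\big\|>\|p\|_2(1+x)\Big)\le e^{-x^2/2}. \tag{5}
$$
Indeed, the norm has mean at most $\|p\|_2$, and bounded differences controls its moment generating function. For equal weights, (5) also holds for sampling without replacement. This follows from the convex comparison of Hoeffding (1963, Theorem 4), whose proof applies unchanged to vectors.

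By (5) and a union bound, the event
$$\mathcal E=\{\operatorname{dist}(P_n,P)\le K\sqrt{d/n}\}$$
has probability $1-o(1)$. On $\mathcal E$, the covariances of the $\psi_f$ under $P_n$ and $P$ differ by at most $K\sqrt{d/n}=o(1)$.

Define
$$Y_0(f)=\sqrt n\,P_n\psi_f,\qquad Y_i(f)=\sqrt k\,(P_i^*-P_n)\psi_f\quad(i\ge1).$$
Call resample $i$ *tame for $f$* if $\|(P_i^*-P_n)g_f\|\le k^{-1/3}$. By (5), given the data,
$$\mathbb P(i\text{ is not tame for }f)\le \exp(-k^{1/3}/4). \tag{6}$$
Since $d/\sqrt n=o(w)$, Assumption 1 gives the following on $\mathcal E$, uniformly over $f$ and over tame $i$:
$$
\begin{aligned}
\sqrt n\,(\Phi_{P_n}(f)-\Phi_P(f))/\sigma_f&=Y_0(f)+o(w),\\
\sqrt n\,(\Phi_{P_i^*}(f)-\Phi_P(f))/\sigma_f&=Y_0(f)+\sqrt{n/k}\,\big(Y_i(f)+o(1)\big)+o(w).
\end{aligned}\tag{7}
$$

Given data in $\mathcal E$, the variable $Y_i(f)$ has variance $1+o(1)$. It is a sum of independent centered terms bounded by $2B/\sqrt k$, and $L=o(k)$. Bernstein's inequality and Kolmogorov's converse inequality (Ledoux and Talagrand, 1991, Lemma 8.1) therefore give
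$$
e^{-(1+\delta)x^2/2}\le\mathbb P(Y_i(f)>x)\le e^{-x^2/(2+2\delta)}\qquad(K\le x\le10\sqrt L). \tag{8}
$$
The upper bound also holds for $0\le x\le K$, and for the sum of any fixed subset of the $k$ terms.

Let $f$ depend only on the data, and let $S$ be large. Then (6), (8) and independence of the resamples show that, with probability $1-o(1)-S^{-\delta}-e^{-S^\delta}$,
$$
\text{all resamples are tame for }f\quad\text{and}\quad 1-\delta\le\frac{\max_{i\ge1}Y_i(f)}{\sqrt{2\log S}}\le1+\delta. \tag{9}
$$

### A.2 Three lemmas on width

**Lemma 1 (Gaussian approximation).** Let $T\subseteq\mathcal F$ be nonempty and $d/m=o(1)$. Let $\xi_1,\dots,\xi_m\in\mathbb R^T$ be independent and centered, with $\mathbb E e^{\|\xi_j\|_\infty/K}\le2$. Suppose their average covariance is entrywise within $K\sqrt{d/n}$ of that of $X$. Put $Y=m^{-1/2}\sum_j\xi_j$. For every $h\in\mathbb R^T$,
$$
\big|\mathbb E\max_T(h+Y)-\mathbb E\max_T(h+X)\big|\le\eta_m:=Kw\Big[\Big(\frac{D\rho^4}{m}\Big)^{1/6}+\Big(\frac{D\rho^3}{n}\Big)^{1/4}\Big].
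$$
Every function of $Y$ that is $2$-Lipschitz for $\|\cdot\|_\infty$ has variance at most $K$.

*Proof.* We use Lindeberg's method as in Chatterjee (2005a). The function $F(y)=\beta^{-1}\log\sum_fe^{\beta y_f}$ is within $d/\beta$ of $\max_fy_f$. Take $\beta=(d\sqrt m)^{1/3}=o(\sqrt m)$. The third derivative of $F$ in direction $\xi$ is at most $8\beta^2\sum_f\pi_f(y)|\xi_f|^3$ in absolute value, where $\pi(y)$ is the probability vector proportional to $e^{\beta y}$.

For $u\in[0,1]$ and $t=u\beta/\sqrt m$, Jensen's inequality gives
$$\pi_f(y+u\xi/\sqrt m)\le\pi_f(y)\sum_{f'}\pi_{f'}(y)e^{t(\xi_f-\xi_{f'})}.$$
Moreover, $\mathbb E|\xi_f|^3e^{t(\xi_f-\xi_{f'})}\le K$, both for $\xi=\xi_j$ and for a Gaussian vector with the same covariance. Replacing the summands one at a time by such Gaussian vectors thus changes $\mathbb EF(h+Y)$ by at most $K\beta^2/\sqrt m$. The expected maximum changes by at most $Kd^{2/3}m^{-1/6}$, which is the first term of $\eta_m$.

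If two Gaussian vectors in $\mathbb R^T$ have equal means and covariances within $\tau$ entrywise, their expected maxima differ by at most $2\sqrt{\tau d}$ (Chatterjee, 2005b). This gives the second term. The variance bound is the Efron–Stein inequality. ∎

**Lemma 2 (Pigeonholing and thinning).** Let $T\subseteq\mathcal F$ be nonempty.

(a) In any partition of $T$ into $N$ parts, some part has width at least $w(T)-\sqrt{2\log N}$.

(b) If $T'\subseteq T$ is random and $\mathbb P(f\notin T')\le q$ for each $f\in T$, then $w(T')\ge w(T)-3$ with probability at least $1-2q$.

*Proof.* The maximum of $X$ over any nonempty set has variance at most $1$ and is $1$-sub-Gaussian about its mean. This gives (a).

For (b), take $X$ independent of $T'$. Its maximizer over $T$ lies outside $T'$ with probability at most $q$. By Markov's inequality, for all $T'$ outside an event of probability $2q$, the difference $\max_TX-\max_{T'}X$ vanishes with conditional probability at least $1/2$. Its conditional variance is at most $4$, so its conditional mean is at most $\sqrt8$. ∎

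**Lemma 3 (Steering).** Let $Y$ be as in Lemma 1, let $s\in(0,1)$, and put $\gamma=s^2(1-s)^2w(T)$. Suppose $\gamma\ge20\max(\eta_m,1)$. With probability at least $1-K/\gamma^2$, the set
$$T'=\{f\in T:\ Y(f)\le-s^2w(T)\}$$
has $w(T')\ge(1-s)^2w(T)$.

*Proof.* Take $X$ independent of $Y$, and note that $(1-s^2)^2+(2s)^2=(1+s^2)^2$. By Lemma 1 and Chebyshev's inequality, with the stated probability,
$$
\max_T(-Y)\le w(T)+\frac\gamma4,\qquad \mathbb E_X\max_T\big((1-s^2)X-2sY\big)\ge(1+s^2)w(T)-\frac\gamma4 .
$$
Split the second maximum between $T\setminus T'$ and $T'$. Given $Y$, each part has variance at most $1$. The expected maximum therefore exceeds the larger of their means by at most $2$. Hence
$$
(1+s^2)w(T)-\frac\gamma4-2\le\max\Big\{(1-s^2+2s^3)w(T),\ \ (1-s^2)w(T')+2sw(T)+\frac\gamma2\Big\}.
$$
The first entry is smaller than the left side, because $2s^2(1-s)w(T)\ge2\gamma$. The second entry then gives
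$$(1-s^2)w(T')\ge(1-s)^2w(T)-\gamma=(1-s^2)(1-s)^2w(T).\qquad∎$$

## B Proof of Theorem 1: Worst-case margin

### B.1 Proof of (3)

This argument uses only $w(\mathcal F)\le w$, so it also proves the last sentence of the theorem.

By Lemma 1, $\min_fY_0(f)\ge-(1+\delta)w$ with probability $1-o(1)$. If $S\le AD$, the first line of (7) finishes the proof.

Assume $S>AD$ and condition on data in $\mathcal E$. Put
$$\lambda=\sqrt{2\log(S/D)},\qquad V=\lceil D\rceil,\qquad\theta=\delta/6 .$$
Taking $A$ large makes $\lambda$ as large as needed.

**Net points are caught many times.** By Sudakov's inequality, $\{\psi_f\}$ has a $\theta$-net in $L^2(P)$, chosen from the class, of size at most $e^{KD}$. Let $\bar f$ be the net point assigned to $f$. By (8),
$$\mathbb P\big(Y_i(\bar f)>(1-\delta)\lambda\big)\ge p:=(D/S)^{1-\delta},\qquad Sp\ge A^\delta D.$$
Take $A$ large and apply Chernoff's bound. Except with probability $e^{KD-Sp/8}=o(1)$, every net point has at least $Sp/2\ge2V$ such indices $i$.

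**Few resamples are not tame.** By (6), the probability that some $f$ has $V$ resamples that are not tame is at most $e^dS^V\exp(-Vk^{1/3}/4)$. This is $o(1)$, because $\rho+L=o(k^{1/3})$.

**Passing from $\bar f$ to $f$ costs little.** For a fixed set $I$ of $V$ indices, let
$$U_I=\max_f\,V^{-1/2}\sum_{i\in I}\big(Y_i(\bar f)-Y_i(f)\big).$$
Lemma 1 with $m=Vk$ gives $\mathbb EU_I\le3w$. Each sum inside the maximum has variance at most $v=2\theta^2$. It consists of i.i.d. centered terms bounded by $b=4B/\sqrt{Vk}$. The inequality of Bousquet (2002) gives
$$\mathbb P\big(U_I>2\mathbb EU_I+\sqrt{2vx}+2bx\big)\le e^{-x}.$$
Take $x=2V\lambda^2$. There are at most $(eS/V)^V\le e^{V\lambda^2}$ sets $I$. So, with probability $1-o(1)$, all of them satisfy
$$U_I/\sqrt V\le6+3\theta\lambda+K\lambda^2/\sqrt k\le\delta\lambda .$$

Now fix any $f$. The first two steps give $V$ indices that are tame for $f$ and have $Y_i(\bar f)>(1-\delta)\lambda$. By the third step, one of them has $Y_i(f)\ge(1-2\delta)\lambda$. Substituting in (7) proves (3). ∎

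### B.2 Proof of (4)

Margins are nondecreasing in $S$, so we may assume $S\ge1$.

Suppose first that $S>D^{1/\delta}$, so that $\log S\le\log(S/D)/(1-\delta)$. Let $f$ minimize $Y_0$. By Lemma 1, $Y_0(f)\le-(1-\delta)w$ with probability $1-o(1)$. Then (7) and (9) give (4).

From now on $S\le D^{1/\delta}$, and so $L\le K\log D$. Apply Lemma 3 to $Y_0$ with $s=1-\delta$. With probability $1-o(1)$, the event $\mathcal E$ holds and
$$
T=\{f:\ Y_0(f)\le-(1-\delta)^2w\}\quad\text{has}\quad w(T)\ge\delta^2w. \tag{10}
$$
Condition on such data. We reveal the resamples in rounds and shrink $T$ in each round. A resample on which the survivors have been unlucky is compensated in a later round.

**Parameters.** Draw extra resamples if needed, so that there are $S'=\max(S,\lceil D\rceil)\le e^L$ in total. We choose constants $c_0<1$, $A_0\ge e$ and $A_1\ge1$ below, in this order. Put
$$\lambda^2=2(1+\delta)\log(A_0S'/D),\qquad\lambda_j=2^j\lambda,\qquad s_j=2^{-j}/20 .$$
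Let $J\ge0$ be the least integer with $\lambda_J\ge2\sqrt L$. For large $C$, we have $1\le\lambda\le\lambda_J\le4\sqrt L$. For $1\le j\le J$, put
$$
b_j=\delta4^{-j},\qquad k_j=\lfloor kb_j^2/B^2\rfloor,\qquad V_j=\Big\lfloor\frac{c_0D}{\lambda^22^{10j}}\Big\rfloor .
$$
The quantities inside both floors tend to infinity uniformly. Let $k_0=k-\sum_{j\ge1}k_j\ge k/2$. In round $j=0,\dots,J$, we reveal $k_j$ draws of every resample and compensate a set $I_j$ of $V_j$ resamples.

Round $0$ depends on the case:

- *Case 1:* $S>D/A_1$. Take $I_0=\emptyset$ and $b_0=1+\delta$.
- *Case 2:* $S\le D/A_1$. Take $V_0=\lceil D/A_1\rceil$, $I_0=\{1,\dots,V_0\}$ and $b_0=B$.

The *pool* of round $j$ is the multiset of the $m_j=V_jk_j$ draws made in that round by the resamples in $I_j$. Let $R_j$ be its empirical distribution. Put $R_{ij}=R_j$ for $i\in I_j$, and $R_{ij}=P_n$ otherwise. Write $\sum^{ij}$ for a sum over the round-$j$ draws $Z$ of resample $i$, and define
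$$
N_{ij}(f)=\frac1{b_j\sqrt k}\sum\nolimits^{ij}\big(\psi_f(Z)-R_{ij}\psi_f\big),\qquad \mu_j(f)=\frac{k_j}{\sqrt k}(R_j-P_n)\psi_f .
$$
Then
$$
Y_i(f)=\sum_{j=0}^Jb_jN_{ij}(f)+\sum_{j:\,i\in I_j}\mu_j(f). \tag{11}
$$

**Round $j$** has three steps.

*Step 1: choose $I_j$ (for $j\ge1$).* For each $f\in T$, consider the set
$$\{i:\ N_{ij'}(f)>\lambda_{j-1}\text{ for some }j'<j\}.$$
Condition (i) below, from the earlier rounds, ensures that it has at most $V_j$ elements. Pad it to exactly $V_j$ elements by a fixed rule. Partition $T$ according to the padded set, keep the widest part, and call its common set $I_j$.

*Step 2: steer (if $I_j\ne\emptyset$).* Reveal the pool, but not the assignment of its elements to resamples. Since $I_j$ depends only on earlier rounds, the pool consists of fresh i.i.d. draws from $P_n$. Replace $T$ by the set given by Lemma 3, with $Y(f)=\sqrt{m_j}(R_j-P_n)\psi_f$ and $s=s_j$.

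*Step 3: thin.* Reveal the rest of the round. Keep those $f\in T$ for which:

1. (i) for each $l$ with $j<l\le J$, at most $V_l/l$ indices $i$ have $N_{ij}(f)>\lambda_{l-1}$;
2. (ii) $N_{ij}(f)\le\lambda_J$ for all $i$;
3. (iii) $\|\sum^{ij}(g_f(Z)-R_{ij}g_f)\|\le\sqrt{k_j}(1+2\sqrt L)$ for all $i$.

**The width stays large.** We show by induction that $w(T)\ge\delta^2w/2$ throughout, except with total probability $\delta+o(1)$.

For Step 1, we have $\log(eS'/V_j)\le\lambda^2(10j+\log(1/c_0))$. By Lemma 2(a), the total loss of width is at most
$$w\sum_{j\ge1}2^{-5j}\sqrt{2c_0\big(10j+\log(1/c_0)\big)} .$$
Choose $c_0$ so that this is at most $\delta^2w/10$, and so that $\sqrt{c_0}\le\delta^3/(4800B^2)$.

For Step 2, the bound $2^j\lambda\le4\sqrt L$ gives $m_j\ge ckD/L^7$. Hence $\eta_{m_j}=o(w/L)$ by (2). The parameter $\gamma$ of Lemma 3 is at least $cw/L$. So the lemma applies, with total failure probability at most $K(J+1)L^2/D=o(1)$. These steps together multiply the width by at least $\prod_j(1-s_j)^2\ge4/5$.

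For Step 3, condition on the earlier rounds and the pool, which together determine the current $T$. The draws of a resample outside $I_j$ are i.i.d. from $P_n$. By exchangeability, the draws of a resample in $I_j$ are a sample without replacement from the pool. Thus, for each $f\in T$,
$$\mathbb P(N_{ij}(f)>x)\le e^{-x^2/2}\qquad(0\le x\le\lambda_J).$$
In round $0$ of Case 1, this follows from (8). In all other cases it is Hoeffding's inequality, since $b_j\sqrt k\ge B\sqrt{k_j}$.

By Markov's inequality and (5), each $f$ is discarded with probability at most
$$q_j=\sum_{l=j+1}^J\frac{lS'e^{-\lambda_{l-1}^2/2}}{V_l}+2S'e^{-2L}.$$
With constants $K$ that do not depend on $A_0$ or $A_1$,
$$
\sum_jq_j\le K\lambda^2\frac{S'}De^{-\lambda^2/2}+o(1)=\frac{K}{A_0}\lambda^2e^{-\delta\lambda^2/(2+2\delta)}+o(1)\le\frac K{A_0}+o(1).
$$
Choose $A_0$ with $K/A_0\le\delta/2$. By Lemma 2(b), except with probability $\delta+o(1)$, these steps lose at most $3(J+1)=o(w)$ of width.

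The remaining width is at least $(4/5-1/10-o(1))\delta^2w$, which closes the induction. In particular, some $f$ survives all rounds. Fix one.

**The survivor is small on every resample.** For $1\le j\le J$, Step 2 and the choice of $c_0$ give
$$
\mu_j(f)\le-\sqrt{\frac{k_j}{kV_j}}\ s_j^2\ \frac{\delta^2w}2\le-\frac{\delta^3\lambda_j}{1600B\sqrt{c_0}}\le-3B\lambda_j. \tag{12}
$$
In Case 2, the same calculation gives $\mu_0(f)\le-\delta^2\sqrt{A_1}/1600$.

Fix $i$. Let $l\ge0$ be the least integer such that $N_{ij}(f)\le\lambda_{\max(j,l)}$ for all $j$. By (ii), $l\le J$.

If $l=0$, the first sum in (11) is at most $\sum_jb_j\lambda_j\le(b_0+\delta)\lambda$.

If $l\ge1$, that sum is at most $(b_0+\delta)\lambda+3B\lambda_l$, because $\sum_jb_j\le3B$. Minimality of $l$ gives some $j<l$ with $N_{ij}(f)>\lambda_{l-1}$. Hence $i\in I_l$, and (12) cancels the extra term.

All the $\mu_j(f)$ are negative, so we conclude as follows.

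- In Case 1, $Y_i(f)\le(1+2\delta)\lambda$ for all $i$.
- In Case 2, every original resample lies in $I_0$, so $Y_i(f)\le(B+\delta)\lambda-\delta^2\sqrt{A_1}/1600$. Here $\lambda^2\le2(1+\delta)\log(2A_0)$. Choose $A_1$ so that $Y_i(f)\le-1$.

**Every resample is tame for the survivor.** By (5) and a union bound, except with probability $(J+1)e^{-d}=o(1)$, all pools satisfy
$$\max_{f'\in\mathcal F}\|(R_j-P_n)g_{f'}\|\le(1+2\sqrt d)/\sqrt{m_j}.$$
We also have $k_j/V_j\le Kk\lambda^22^{6j}/D$. Together with (iii), this gives
$$
k\|(P_i^*-P_n)g_f\|\le K\sqrt{kL}+K\sum_{j:\,I_j\neq\emptyset}\sqrt{dk_j/V_j}\le K\sqrt{k\rho L^3}.
$$
By (2), the right side is $o(k^{2/3})$, as required.

Finally, substitute (10) and the bounds on $Y_i(f)$ in (7). Case 2 gives $\Delta(f)\le-(1-3\delta)w$. Case 1 gives
$$\Delta(f)\le(1+3\delta)\lambda\sqrt{n/k}-(1-3\delta)w,$$
and in that case $S'\le2A_1S$. Both bounds imply (4) for any $A\ge2A_0A_1$. ∎

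## C Proof of Proposition 1: Margin of a fixed predictor

For fixed $f$, we have $\mathbb EY_0(f)^2=1$ and $\mathbb E\|(P_n-P)g_f\|^2\le1/n$. Hence $Y_0(f)=O_P(1)$, and the terms written as $o(w)$ in (7) are $O_P(n^{-1/2})$ for this $f$. Both are negligible compared with $\sqrt{(n/k)\log S}$, since $k\le n$ and $S\ge C$. The claim follows from (9). ∎

## D Proof of Theorem 2: Margin of any method

Suppose the conclusion fails with $1-2\delta$ in place of $1-\delta$. We place a prior on $Q$ and show that $U$ is too often invalid.

**The prior.** Put $\alpha=\lceil\delta n\rceil$ and $N=n+\alpha$. Draw $Q$ from the Dirichlet process with base measure $\alpha P$, and then draw $Z_1,\dots,Z_n$ from $Q$.

Let $E_j,E_j'$ be standard exponential variables and let $Q_j$ be Dirichlet processes with base measure $P$, all independent of each other and of $(Z,U)$. The prior is the law of $\sum_{j\le\alpha}E_j'Q_j/\sum_{j\le\alpha}E'_j$, and $\mathbb EQ_j=P$. The squared weights in this mixture sum to at most $3/\alpha$ with probability $1-o(1)$.

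Apply (5) given the weights, and then to the sample given $Q$. For large $A$, with probability $1-o(1)$,
$$Q\in\mathcal P\quad\text{and}\quad\operatorname{dist}(P_n,P)\le K\sqrt{d/n}. \tag{13}$$

**The posterior.** Given the data, $Q$ is a Dirichlet process with base measure $\alpha P+nP_n$ (Ferguson, 1973). Writing $\mathbf 1_{z}$ for the point mass at $z$, we may therefore take, without changing the joint law of $(Q,Z,U)$,
$$
Q=\frac1G\Big(\sum_{j\le n}E_j\mathbf 1_{Z_j}+\sum_{j\le\alpha}E_j'Q_j\Big),\qquad G=\sum_{j\le n}E_j+\sum_{j\le\alpha}E_j' .
$$
Define
$$
u(f)=\sqrt n\Big(\frac{U(f)-\Phi_P(f)}{\sigma_f}-\frac nNP_n\psi_f\Big),\qquad r(f)=\sqrt n\Big(Q\psi_f-\frac nNP_n\psi_f\Big).
$$
On (13), Assumption 1 gives, uniformly in $f$,
$$
\sqrt n\,(U(f)-\Phi_Q(f))/\sigma_f=u(f)-r(f)+o(w). \tag{14}
$$
Put $W(f)=n^{-1/2}\sum_{j\le n}(E_j-1)\psi_f(Z_j)$. Then
$$
r(f)=\frac nGW(f)+\frac{\sqrt n}G\sum_{j\le\alpha}E_j'\,Q_j\psi_f+n^{3/2}\Big(\frac1G-\frac1N\Big)P_n\psi_f .
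$$
Since $G=N+O_P(\sqrt N)$, the last term is $O_P(1)$ uniformly in $f$. The sum in the middle term has second moment at most $2\alpha B^2$ for any $f$ chosen independently of $(E_j',Q_j)_j$. For every such choice,
$$r(f)=(n/G)\,W(f)+O_P(1). \tag{15}$$

**The contradiction.** Let $T=\{f:\ u(f)\le(1-3\delta/2)w\}$, which depends only on $(Z,U)$. For fixed $f$, we have $\mathbb EW(f)^2\le B^2$, so $r(f)=O_P(1)$. Our supposition and (14) then give $\mathbb P(f\notin T)\le1/4+o(1)$, uniformly in $f$. By Lemma 2(b), $w(T)\ge w-3$ with probability at least $1/2-o(1)$.

Condition on a pair $(Z,U)$ for which this holds and the second part of (13) holds. Let $f^\star$ maximize $W$ over $T$. Lemma 1 gives $W(f^\star)\ge w-o_P(w)$. By (15),
$$r(f^\star)\ge\frac w{1+\delta}-o_P(w)\ge(1-\delta)w-o_P(w).$$
Since $f^\star\in T$, (14) now shows that $U(f^\star)<\Phi_Q(f^\star)$ with overall probability at least $1/2-o(1)$. The hypothesis on $U$, together with (13), bounds this probability by $1/4+o(1)$. This is a contradiction. ∎
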